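\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\coP}{P_{\mathrm{co}}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\Flex}{\mathrm{FlexCo}}
\newcommand{\HAck}{\mathbf{F}_{\omega^\omega}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nest}{\rightsquigarrow}

\title{Synthesis of linear coclauses\\ for structurally recursive logic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In flexible coinductive logic programming, the intended fixed point of a program is chosen by adding coclauses to its clauses. We study whether suitable coclauses exist and how to find them. We consider programs whose predicates recurse structurally on one finite or infinite term over a finite signature, and intended meanings given in monadic second-order logic (MSO). We prove that it is decidable whether the intended meaning can be obtained with \emph{linear} coclauses, those with no repeated variable in the head, and that such coclauses can then be computed. The computed coclauses use counters, and finite-state ones do not always suffice. For specifications in weak MSO the problem is complete for the hyper-Ackermannian class $\HAck$, hence not primitive recursive. If every non-constant symbol carries a bit of data that the program and the specification ignore, the decidability, synthesis and complexity results extend to unrestricted coclauses.
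\end{abstract}

\section{Introduction}

A recursive definition over infinite terms usually has many fixed points, and the one its author has in mind may be neither the least nor the greatest.

Take the program in Figure~\ref{fig:intro}, on finite and infinite lists of numbers from $\{0,1,2\}$.

\begin{figure}[ht]
\[
\begin{array}{lcl}
\pr{all\_pos}([\,]) &\leftarrow&\\
\pr{all\_pos}([N|L]) &\leftarrow& N>0,\ \pr{all\_pos}(L).\\
\pr{ev\_pos}(L) &\leftarrow& \pr{all\_pos}(L).\\
\pr{ev\_pos}([N|L]) &\leftarrow& \pr{ev\_pos}(L).\\
\pr{maxElem}([N],N) &\leftarrow&\\
\pr{maxElem}([N|L],M) &\leftarrow& \pr{maxElem}(L,M_1),\ M \text{ is } \max(N,M_1).
\end{array}
\]
\caption{The intended meanings are: all elements are positive; all but finitely many are positive; the second argument is the greatest element.}\label{fig:intro}
\end{figure}

The least fixed point contains no atom about an infinite list. The greatest one makes $\pr{ev\_pos}$ true of every infinite list, and $\pr{maxElem}$ true of every upper bound of such a list.

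Dagnino, Ancona and Zucca~\cite{DAZ20} introduced \emph{flexible coinductive logic programming} to repair definitions of this kind without rewriting them. The programmer adds \emph{coclauses}. An infinite proof is then accepted only if each of its atoms also has a finite proof from clauses and coclauses together. They show that one coclause each repairs $\pr{all\_pos}$ and $\pr{maxElem}$. For $\pr{ev\_pos}$, on the other hand, no set of coclauses works, as we prove in Section~\ref{sec:examples}.

This raises what we call the \emph{tuning problem}: given the clauses and their intended meaning, are there coclauses that produce this meaning? For abstract inference systems the answer is immediate, since any fixed point is obtained by taking all its elements as coaxioms~\cite{ADZ17,Dag19}. A program, however, has finitely many coclauses, built from finite terms. They can use auxiliary predicates and perform arbitrary computations, so there is no evident way to search for them or to rule them out.

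We solve the tuning problem for programs that recurse structurally on one term over a finite signature, for meanings definable in monadic second-order logic (MSO), and for \emph{linear} coclauses, in which no variable occurs twice in the head. In this setting the results are the following.
\begin{itemize}
\item It is decidable whether suitable coclauses exist. If they do, they can be computed, and they always have the same shape: a tree automaton together with a fixed number of counters.
\item Finite-state coclauses do not always suffice, although the program and the specification are both finite-state.
\item For weak MSO specifications the problem is $\HAck$-complete. It is hard even when the specification just marks each predicate as inductive or coinductive, as in stratified co-logic programming~\cite{SBMG07}.
\end{itemize}
Linearity forbids equality tests between infinite terms. We show that these tests give no advantage once each non-constant symbol carries a bit that the program and the specification ignore. For such instances we therefore decide the existence of arbitrary coclauses.

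The main tool is a finite game. One player tries to build a wrong proof that gets past any coclauses, and she keeps a stack of attempts to imitate true atoms. Higman's lemma bounds the height of the stack she needs. If she loses, a scheduling argument turns the size of her opponent's strategy into a sufficient number of counters.

Section~\ref{sec:background} recalls the background. Section~\ref{sec:problem} defines the problem and states the main theorems, and Section~\ref{sec:game} presents the game and the synthesized coclauses. Section~\ref{sec:examples} contains examples, including the lower bound. Section~\ref{sec:correct} establishes the correctness of the game, with three lemmas proved in the appendix. Section~\ref{sec:related} discusses related work.

\section{Logic programs and automata on infinite terms}\label{sec:background}

\paragraph{Terms}
We fix a finite signature containing a constant and a symbol of positive arity. Outside clauses, a \emph{term} is a ground term, finite or infinite. \emph{Nodes} are words over $\{1,\dots,r\}$, where $r$ is the greatest arity. The root is $\eps$, and $t|_v$ is the subterm of $t$ at $v$. A term is \emph{rational} if it has finitely many distinct subterms.

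A set of terms, or of ground atoms, is \emph{open} if for each member there is a depth such that everything agreeing with that member down to that depth is also a member. A set is $G_\delta$ if it is a countable intersection of open sets.

\paragraph{Coclauses}
Let $T_P$ be the one-step inference operator of a definite program $P$ on ground atoms. A set $I$ is a \emph{model} if $T_P(I)\subseteq I$ and a \emph{comodel} if $I\subseteq T_P(I)$. The least model is $\Ind(P)$. Coclauses are definite clauses, written with $\Leftarrow$. Given a set $\coP$ of coclauses, we call $\Ind(P\cup\coP)$ its \emph{bound}. The declarative semantics $\Flex(P,\coP)$ of~\cite{DAZ20} is the largest comodel of $P$ contained in the bound.

\paragraph{Automata}
A set of terms is \emph{regular} if it is definable in MSO. In \emph{weak} MSO, set quantifiers range over finite sets. An automaton has finitely many states and transitions $s\to f(s_1,\dots,s_n)$ with $n\ge0$. A run of a \emph{B\"uchi} automaton is accepting if every infinite branch meets accepting states infinitely often. We write $L(s)$ for the set of terms with an accepting run from $s$.

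We use the following published results. The first three are usually stated for infinite binary trees, among which terms are encoded as a closed regular set.
\begin{description}
\item[(A1)] MSO on terms is decidable~\cite{Rab69}.
\item[(A2)] A formula consisting of existential set quantifiers followed by a weak MSO formula can be effectively translated into a B\"uchi automaton~\cite{Rab70}.
\item[(A3)] It is decidable whether a regular set is $G_\delta$. If it is, a weak MSO definition of it can be computed. Its complement is then recognized by an automaton whose states are \emph{transient} or \emph{safe}, in which safe states have only safe successors, and a run is accepting iff it has finitely many transient nodes~\cite{CMS17,MSS86}.
\item[(A4)] In a game on a finite graph with an $\omega$-regular winning condition, one player has a winning strategy with finite memory. The winner and the strategy can be computed~\cite{BL69}.
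\end{description}

\section{The tuning problem}\label{sec:problem}

\begin{definition}
A program is \emph{structural} if its clauses have the form
\[
p(u)\leftarrow q_1(u|_{w_1}),\dots,q_k(u|_{w_k}),
\]
where no variable occurs twice in the finite term $u$, each $w_i$ is a node of $u$, and the dependencies from $p$ to $q_i$ with $w_i=\eps$ form no cycle among the predicates.
\end{definition}

Further arguments ranging over finite sets can be moved into the predicate names, and side conditions on finitely many values can be expanded into cases. In this sense Figure~\ref{fig:intro} is structural. So are the usual unfolding clauses for a fixed formula of LTL or CTL. From now on $P$ is structural.

A proof of $p(t)$ mentions only subterms of $t$, and it helps to record where they are. A \emph{located atom} of $t$ is a pair $(q,v)$ of a predicate and a node of $t$. Whenever $t|_v$ is an instance of $u$, the clause above gives a \emph{located rule} with conclusion $(p,v)$ and premises $(q_i,vw_i)$. Proofs of $p(t)$ correspond to located proofs of $(p,\eps)$. A set of located atoms is \emph{consistent} if each member is the conclusion of a located rule with premises in the set. Each located atom is the conclusion of finitely many rules, and along an infinite path of a located proof the depth tends to infinity.

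\begin{definition}
A \emph{specification} is a set $M$ of ground atoms over the predicates of $P$, whose components $M_p=\{t\mid p(t)\in M\}$ are given by MSO formulas. A set $\coP$ of coclauses \emph{selects} $M$ if $\Flex(P,\coP)=M$. A model $B$ of $P$ \emph{isolates} $M$ if $M$ is the largest comodel of $P$ contained in $B$.
\end{definition}

Coclauses are written over the given signature and need not be structural. They may use new predicates of any arity, and variables that do not occur in the head. A coclause is \emph{linear} if no variable occurs twice in its head.

\begin{theorem}[Synthesis]\label{thm:main}
Let $P$ be a structural program and $M$ an MSO specification. The following are equivalent:
\begin{enumerate}
\item a finite set of linear coclauses selects $M$;
\item an open model of $P$ isolates $M$.
\end{enumerate}
It is decidable whether they hold. If they do, coclauses as in (1) can be computed.
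\end{theorem}

The class $\HAck$ of the fast-growing complexity hierarchy~\cite{Sch16} is the one for which reachability in lossy channel systems is complete. Its complete problems are not primitive recursive.

\begin{theorem}[Complexity]\label{thm:complexity}
For weak MSO specifications, the problem in Theorem~\ref{thm:main} is $\HAck$-complete. It is hard even when $M$ is the semantics of a stratified co-logic program with clauses $P$.
\end{theorem}

The \emph{labelled version} $(\hat P,\hat M)$ of an instance has two copies $f^0,f^1$ of each symbol $f$ of positive arity. The program $\hat P$ is obtained by labelling the head of each clause of $P$ in all possible ways, and taking the corresponding subterms in the body. An atom is in $\hat M$ if erasing its labels gives an atom of $M$.

\begin{theorem}[Unrestricted coclauses]\label{thm:labels}
Let $P$ be a structural program and $M$ an MSO specification. Some set of coclauses, linear or not, selects $\hat M$ for $\hat P$ iff a finite set of linear coclauses selects $M$ for $P$. In that case a finite set of linear coclauses selecting $\hat M$ can be computed.
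\end{theorem}

The next lemma connects coclauses with topology. Call a term \emph{generic} if no infinite subterm occurs at two different nodes.

\begin{lemma}\label{lem:open}
Let $\coP$ be a set of coclauses, possibly infinite.
\begin{enumerate}
\item If all coclauses are linear, the bound is open.
\item In any case, if $q(t)$ is in the bound and $t$ is generic, the bound contains a neighbourhood of $q(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Use induction on finite derivations. A sufficiently deep change in an instance of a linear head gives another instance of it. The values of the head variables change only at great depth. Keeping the values of the other variables, the body atoms also change only at great depth, so they remain derivable.

(2) Rename apart the clauses in a finite derivation of $q(t)$, and equate each body atom with the head used to derive it. This finite system has a most general solution in rational terms with variables~\cite{Cou83}. Hence $t$ is an instance of a rational term $u$ such that all ground instances of $q(u)$ are in the bound. An infinite branch of $u$ would contain two nodes with the same infinite subterm, in $u$ and therefore in $t$. So $u$ is finite. By genericity again, a variable occurring twice in $u$ stands for a finite subterm of $t$. Thus every term that agrees with $t$ to a sufficient depth is an instance of $u$.
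\end{proof}

The bound is a model of $P$, so the first part gives $(1)\Rightarrow(2)$ in Theorem~\ref{thm:main}. Note also that a set $M$ isolated by a model $B$ is a fixed point of $T_P$, because $T_P(M)$ is a comodel between $M$ and $B$.

\section{The tuning game}\label{sec:game}

Call $M$ \emph{admissible} if it is a fixed point of $T_P$ and all its components are $G_\delta$. This is decidable by (A1) and (A3), and Section~\ref{sec:correct} shows that it is necessary. In this section $M$ is admissible, so we have weak MSO definitions of its components.

\paragraph{An automaton for true atoms}
Let $d$ be the greatest depth of a node in a head term of $P$. The \emph{type} of $t$ consists of the symbols of $t$ at depth at most $d$, and of the pairs $(q,w)$ with $|w|\le d$ and $q(t|_w)\in M$. There are finitely many types.

The set of terms in which each node is labelled by the type of its subterm is definable in weak MSO. Take a B\"uchi automaton for it, move the labels into the states, and keep only the states that occur in an accepting run from an initial state. We obtain a B\"uchi automaton $\mathcal A$ on terms, with a set $S$ of states, such that:
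\begin{itemize}
\item every term belongs to some $L(s)$;
\item every $L(s)$ is non-empty, and its members all have the same type.
\end{itemize}
The last property holds because any accepting run from $s$ can be grafted into an accepting run from an initial state, where all labels are correct. We speak of the \emph{type of $s$}, and say that $s$ \emph{asserts} $q$ if this type contains $(q,\eps)$.

\paragraph{An automaton for wrong proofs}
Let $R$ assign to each node $v$ of a term $t$ a set $R(v)\subseteq S$ of \emph{requests}. The pair $(t,R)$ is a \emph{counterfeit} if there is a consistent set $Z$ of located atoms of $t$ such that:
\begin{itemize}
\item $Z$ contains some $(p,\eps)$ with $p(t)\notin M$;
\item each member of $Z$ has a finite located derivation from the assumptions $(q,v)$, where $q$ is asserted by a state in $R(v)$.
\end{itemize}
Thus a counterfeit is a wrong proof that would be accepted if, for each $s\in R(v)$, the coclauses mistook $t|_v$ for a member of $L(s)$.

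A located atom has a finite derivation iff it lies in a finite set each of whose members is an assumption or follows from other members by a rule. Hence (A2) applies to counterfeits. We get a B\"uchi automaton $\mathcal C$ on terms in which each state $c$ carries a set $R(c)\subseteq S$. The counterfeits are exactly the pairs $(t,R)$ read off its accepting runs from initial states.

\paragraph{Rules}
The players are \emph{Forger} (she) and \emph{Checker} (he). Forger builds a counterfeit along a branch chosen by Checker. To meet a request $s$, she has to get close to $L(s)$ without knowing how close is enough. At some point, therefore, she starts building an accepting run and continues until Checker tells her to stop. Such attempts can be nested.

A position consists of a \emph{control} and a \emph{stack}. The control is a triple $(c,W,O)$, where $c$ is a state of $\mathcal C$ and $O\subseteq W\subseteq S$. The \emph{pool} $W$ holds postponed requests. The stack has a permanent \emph{base}, at height $0$, and \emph{entries} at heights $1,2,\dots$, each holding a state of $\mathcal A$. The base and the entries each have a flag, which is raised or lowered.

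Forger first chooses an initial state $c$ of $\mathcal C$. The play starts with control $(c,R(c),\emptyset)$, no entries, and the flag of the base lowered. Each round is played as in Figure~\ref{fig:game}, for a number $H$ defined below.

\begin{figure}[ht]
\hrule\medskip
\begin{description}
\item[Check.] Checker deletes any set of entries, leaving fewer than $H$. If the element now on top, possibly the base, has its flag raised, it \emph{scores} and its flag is lowered.
\end{description}
Forger then makes one of two moves.
\begin{description}
\item[Call.] She picks $s\in W$, removes it from $W$ and $O$, and pushes an entry with state $s$ and a lowered flag.
\item[Step.] She picks a symbol $f$, and a transition on $f$ for $c$, for each state in $W$, and for each entry. If $f$ is a constant, she wins. Otherwise Checker picks a child, and all these states are replaced by their successors at that child.

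An entry whose new state is accepting has its flag raised. The new pool $W'$ consists of the successors of $W$ and the requests of the new state of $\mathcal C$. If $O=\emptyset$ and $c$ is accepting, the flag of the base is raised and $O'=W'$. Otherwise $O'$ consists of the successors of $O$.
\end{description}
\hrule
\caption{A round of the tuning game.}\label{fig:game}
\end{figure}

Forger loses if she cannot move. She wins an infinite play iff \emph{the base, or a single entry, scores infinitely often}. Equivalently, for some $k\le H$, the element at height $k$ scores infinitely often and there are only finitely many deletions at heights up to $k$. This is $\omega$-regular, so (A4) applies. Calls shrink the pool, so an infinite play has infinitely many steps.

A \emph{thread} is a sequence of states that lie in the pool at consecutive steps, each being the successor of the previous one. The set $O$ implements the breakpoint construction of~\cite{MH84}, and gives the following property.
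\begin{quote}
$(\dagger)$\quad The flag of the base is raised infinitely often iff the play meets accepting states of $\mathcal C$ infinitely often and has no infinite thread.
\end{quote}
Indeed, an infinite thread enters $O$ at the next raising and never leaves it. Conversely, if there is no infinite thread, K\"onig's lemma shows that $O$ becomes empty after each raising.

\paragraph{The height $H$}
Write a position just after a call as a word. The first letter gives the control and the flag of the base. There follows one letter for the state and flag of each entry, and the last of these is underlined. The alphabet is finite and independent of $H$. Let $\sqsubseteq$ be the scattered subword order. We define $H$ as the least number such that every sequence of words $p_1,\dots,p_H$ with $|p_i|=i+1$ has indices $i<j$ with $p_i\sqsubseteq p_j$. It exists by Higman's lemma~\cite{Hig52} and K\"onig's lemma, and exhaustive search finds it.

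\paragraph{The coclauses}
For $K\ge1$, let $V^K_s$ be the set of terms $t$ for which there are numbers $0=\ell_0<\dots<\ell_K$ and a partial run of $\mathcal A$ from $s$ as follows.
\begin{itemize}
\item The run labels the nodes of depth at most $\ell_K$, and follows transitions at all nodes of smaller depth.
\item For $1\le i\le K$, every path from the root to a node of depth $\ell_i$ meets an accepting state at a depth in $(\ell_{i-1},\ell_i]$.
\end{itemize}
It is essential that the same numbers $\ell_i$ serve all branches. Applying K\"onig's lemma $K$ times to an accepting run gives $L(s)\subseteq V^K_s$.

Choose a constant $0$ and a symbol $g$ of positive arity, and write $\pr{succ}(N)$ for $g(N,0,\dots,0)$. Figure~\ref{fig:coclauses} defines a finite set $\coP^K$ of linear coclauses, in which the counter $N_i$ holds $\ell_i-\ell_{i-1}$. On the predicates of $P$, its bound is the least model of $P$ containing the atoms $q(t)$ such that $t\in V_s^K$ for some $s$ asserting $q$.

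\begin{figure}[ht]
\[
\begin{array}{lcl}
q(X)&\Leftarrow&\pr{pos}(N_1),\dots,\pr{pos}(N_K),\ \pr{run}_{s,1,0}(X,N_1,\dots,N_K).\\
\pr{run}_{s,i,b}(f(X_1,\dots,X_n),\pr{succ}(N),\vec N)&\Leftarrow&
 \pr{run}_{s_1,i,b_1}(X_1,N,\vec N),\dots,\pr{run}_{s_n,i,b_n}(X_n,N,\vec N).\\
\pr{run}_{s,i,1}(X,0,\vec N)&\Leftarrow&\pr{run}_{s,i+1,0}(X,\vec N).\\
\pr{run}_{s,K+1,0}(X)&\Leftarrow&\\
\pr{pos}(\pr{succ}(0))&\Leftarrow&\\
\pr{pos}(\pr{succ}(N))&\Leftarrow&\pr{pos}(N).
\end{array}
\]
\caption{The coclauses $\coP^K$. In the first line, $s$ asserts $q$. In the second, $s\to f(s_1,\dots,s_n)$ is a transition, and the bit $b_j$ is $1$ iff $b=1$ or $s_j$ is accepting. The index $i$ ranges over $1,\dots,K$, and $\vec N$ lists $K-i$ further variables.}\label{fig:coclauses}
\end{figure}

\section{Examples}\label{sec:examples}

We now apply the criterion of Theorem~\ref{thm:main}, whose proof does not depend on this section.

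\paragraph{Eventually positive lists:}
Suppose some coclauses, linear or not, select the intended meaning of Figure~\ref{fig:intro}. An infinite list $w$ over $\{1,2\}$ that is not eventually periodic is generic. By Lemma~\ref{lem:open}, it has a finite prefix $u$ such that the bound contains $\pr{all\_pos}(l)$ for every list $l$ beginning with $u$. The bound is a model, so it contains $\pr{ev\_pos}(l)$ for every suffix $l$ of $(u0)^\omega$. These false atoms form a comodel, a contradiction.

Over $\{0,1\}$ the same argument, with $w=1^\omega$, excludes linear coclauses. But here the two coclauses $\pr{all\_pos}(L)\Leftarrow\pr{eq}(L,[1|L])$ and $\pr{eq}(X,X)\Leftarrow$ give both predicates their intended meaning. So the labels in Theorem~\ref{thm:labels} cannot simply be dropped.

\paragraph{Folds:}
Call a structural program a \emph{fold} if, in each clause, the arguments of the body atoms are distinct variables. The whole program in Figure~\ref{fig:intro} is a fold.

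\begin{proposition}
For a fold, an MSO specification is selected by a finite set of linear coclauses iff it is admissible.
\end{proposition}
\begin{proof}
Necessity is part of Theorem~\ref{thm:complete} below. For sufficiency, take automata as in (A3) for the complements of the sets $M_p$. Put $q(t)$ in $B$ iff $L(c)$ meets $M_q$ for every safe state $c$ with $t\in L(c)$. The languages of safe states are closed, so $B$ is open. It contains $M$.

Suppose that $t$ has an accepting run from a state $c$, and that $(p,\eps)$ has a finite located derivation from assumptions $(q_i,v_i)$, where $q_i(t|_{v_i})\in B$ and the run has a safe state $c_i$ at $v_i$. Since $P$ is a fold, the nodes $v_i$ are pairwise incomparable and the derivation does not inspect the subterms there. Replacing each $t|_{v_i}$ by a member of $L(c_i)\cap M_{q_i}$ gives a member of $L(c)\cap M_p$.

Applied to a single rule and a safe state $c$, this shows that $B$ is a model. Now let $p(t)\notin M$ have a proof inside $B$. Take an accepting run on $t$ of the automaton for the complement of $M_p$, and unfold the proof until all remaining premises lie at safe nodes. The observation gives a term in both $M_p$ and its complement. Hence $B$ isolates $M$.
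\end{proof}

The remaining examples have two body atoms that inspect the same subterm.

\paragraph{A specification that needs more than finite state:}
Consider the following clauses, for $x\in\{a,b\}$:
\[
\begin{array}{lcl@{\qquad}lcl}
\pr{only}_x(x)&\leftarrow& &
\pr{clash}([X|L])&\leftarrow&\pr{only}_a(X),\ \pr{only}_b(X).\\
\pr{only}_x(f(X,Y))&\leftarrow&\pr{only}_x(X),\ \pr{only}_x(Y). &
\pr{clash}([X|L])&\leftarrow&\pr{clash}(L).
\end{array}
\]
Let $\pr{only}_x(t)\in M$ iff $t$ is built from $f$ and $x$ and each of its subterms has a leaf. Let $M_{\pr{clash}}$ be empty.

\begin{proposition}\label{prop:nonregular}
Linear coclauses select this $M$, but no open model with regular components isolates it. In particular, no finite set of structural coclauses selects it.
\end{proposition}
\begin{proof}
Put $\pr{only}_x(t)$ in $B$ iff $t$ has a symbol other than $f$, and all such symbols of least depth are $x$. The two components are open, disjoint and closed under $f$. With no $\pr{clash}$ atoms, $B$ is a model that isolates $M$.

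Now let $B\supseteq M$ be any open model with regular components. The complement of its $\pr{only}_a$ component is closed and regular, so it is recognized by an automaton all of whose runs are accepting. Let $Z_k$ be the set of states with a run on some finite term over $f,a,b$ in which the path to each $b$ has at least $k$ left turns. These sets decrease, so $Z_k=Z_{k+1}$ for some $k$.

In a run witnessing membership in $Z_{k+1}$, the rightmost branch ends in $a$, and the left children along it have states in $Z_k=Z_{k+1}$. Keep this branch and repeat the construction at those children, forever. This shows that each state in $Z_k$ has a run on a member of $M_{\pr{only}_a}$. So no initial state is in $Z_k$. Thus $\pr{only}_a(t)\in B$ for every finite $t$ over $f,a,b$ with at least $k$ left turns above each $b$. The symmetric statement holds for $\pr{only}_b$ and right turns above each $a$, and we may take a common $k\geq1$.

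For $i,j>0$ put $t_{0,j}=b$, $t_{i,0}=a$ and $t_{i,j}=f(t_{i-1,j},t_{i,j-1})$. Then $t=t_{k,k}$ meets both conditions. Hence $B$ contains $\pr{clash}([t,t,\dots])$, which is a comodel on its own. Finally, the bound of finitely many structural coclauses is open, and is MSO-definable through located atoms.
\end{proof}

\paragraph{Lossy channels:}
A lossy channel system is a finite graph with an initial vertex $x_0$, a final vertex $x_f$, and edges labelled by writes $!a$ and reads $?a$. A path from $x_0$ is \emph{executable} if its reads can be matched, in a strictly increasing way, with earlier writes of the same letters. Deciding whether an executable path reaches $x_f$ is $\HAck$-hard~\cite{CS08,Sch16}.

We may assume that every path from $x_0$ to $x_f$ contains a read, by appending a write and a read of a fresh letter. We may also assume that consecutive reads on any path have different letters, by replacing $!a$ with $!a\,!\#$ and $?a$ with $?a\,?\#$.

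Figure~\ref{fig:lossy} gives the associated program, over lists, unary symbols $\pr{succ}$ and $\pr{rd}$, and binary symbols $\pr{wr}_a$. The term $\pr{wr}_a(N,Y)$ records a write, stamped with a numeral $N$, after the history $Y$. The term $\pr{rd}(L)$ records a read, where $L$ lists copies of the previous history.

\begin{figure}[ht]
\[
\begin{array}{lcll}
\pr{fin}(g(X_1,\dots,X_n))&\leftarrow&\pr{fin}(X_1),\dots,\pr{fin}(X_n).&\text{each symbol }g\\
\pr{inf}(\pr{succ}(N))&\leftarrow&\pr{inf}(N).\\[3pt]
\pr{first}_a(\pr{wr}_a(N,Y))&\leftarrow&\pr{inf}(N),\ \pr{fin}(Y).\\
\pr{first}_a(\pr{wr}_b(N,Y))&\leftarrow&\pr{first}_a(Y).&\text{all letters }a,b\\
\pr{first}_a(\pr{rd}(L))&\leftarrow&\pr{each}_a(L).\\
\pr{each}_a([\,])&\leftarrow\\
\pr{each}_a([Y|L])&\leftarrow&\pr{first}_a(Y),\ \pr{each}_a(L).\\[3pt]
\pr{ever}_a([Y|L])&\leftarrow&\pr{first}_a(Y),\ \pr{ever}_a(L).\\[3pt]
\pr{at}_{x_0}([\,])&\leftarrow\\
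\pr{at}_y(\pr{wr}_a(N,Y))&\leftarrow&\pr{at}_x(Y).&\text{each edge }x\xrightarrow{!a}y\\
\pr{at}_y(\pr{rd}(L))&\leftarrow&\pr{ever}_a(L),\ \pr{all}_x(L).&\text{each edge }x\xrightarrow{?a}y\\
\pr{all}_x([\,])&\leftarrow\\
\pr{all}_x([Y|L])&\leftarrow&\pr{at}_x(Y),\ \pr{all}_x(L).\\[3pt]
\pr{clash}([Y|L])&\leftarrow&\pr{at}_{x_f}(Y).\\
\pr{clash}([Y|L])&\leftarrow&\pr{clash}(L).
\end{array}
\]
\caption{The program for a lossy channel system.}\label{fig:lossy}
\end{figure}

Let $M$ be the stratified semantics in which $\pr{inf}$ and $\pr{ever}_a$ are coinductive and the other predicates inductive. That is, we take greatest or least fixed points one stratum at a time, from the top of the figure down. A weak MSO definition of $M$ is easily computed, since inductive truth is witnessed by a finite derivation and coinductive falsity by a finite failed search. In $M$, the predicate $\pr{ever}_a$ holds only of infinite lists and $\pr{all}_x$ only of finite ones. So the clauses for read edges never apply, and $M_{\pr{clash}}$ is empty.

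\begin{proposition}\label{prop:lossy}
An open model isolates $M$ iff no executable path reaches $x_f$.
\end{proposition}
\begin{proof}
Suppose an executable path reaches $x_f$, and let $B\supseteq M$ be an open model. Along the path we maintain a term $h$ with $\pr{at}_x(h)\in B$, where $x$ is the current vertex. All lists in $h$ are finite, and all copies of the same write have the same numeral. Since $B$ is open, we may at any time replace the infinite numeral of a write, in all its copies, by a sufficiently large finite one.

Start with $h=[\,]$. At a write of $a$, pass to $\pr{wr}_a(\pr{succ}^\omega,h)$. At a read of $a$ matched with the $i$th write, first make the numerals of all writes before the $i$th finite. The $i$th is still infinite, so $\pr{first}_a(h)\in M$ and $\pr{ever}_a([h,h,\dots])\in M$. By openness, $\pr{ever}_a(L)\in B$ for a long finite list $L$ of copies of $h$. Also $\pr{all}_x(L)\in B$, so we can pass to $\pr{rd}(L)$. At the end of the path, $B$ contains $\pr{clash}([h,h,\dots])$, which is a comodel on its own. Hence $B$ does not isolate $M$.

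For the converse, call $Y$ \emph{$(a,\tau)$-ready} if $\pr{first}_a(Y)$ has a finite derivation, with the $\pr{inf}$ and $\pr{fin}$ atoms taken as assumptions, in which:
\begin{itemize}
\item each argument of $\pr{inf}$ begins with $\tau$ symbols $\pr{succ}$;
\item each argument of $\pr{fin}$ has fewer than $\tau$ nodes;
\item each argument of $\pr{each}_a$ has fewer than $\tau$ elements.
\end{itemize}
Let $B$ be the least model containing two kinds of generators: all atoms $\pr{inf}(t)$, and the atoms $\pr{ever}_a(L)$ such that, for some $\tau\ge1$, $L$ has at least $\tau$ elements and its first element is $(a,\tau)$-ready. The generators form an open set, so $B$ is open by the proof of Lemma~\ref{lem:open}(1). They include all coinductive atoms of $M$, so $M\subseteq B$.

Suppose $B$ contains an atom $\pr{at}_{x_f}(t)$, and follow its finite derivation into $t$. At a subterm $\pr{rd}(L)$, the premise $\pr{ever}_a(L)$ derives from a generator on a suffix of $L$. So $L$ has an $(a,\tau)$-ready element for some $\tau$ not exceeding the length of $L$. Continue into that element. The resulting branch describes a path from $x_0$ to $x_f$.

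Let $a_j,\tau_j,L_j$ belong to the $j$th read of this path, in chronological order. Follow the derivation witnessing readiness along our branch. It ends at an earlier write, say the $i_j$th. This write has letter $a_j$, its numeral begins with $\tau_j$ symbols $\pr{succ}$, and its history has fewer than $\tau_j$ nodes. For $k<j$, the list $L_k$ is either traversed by that derivation or contained in that history. It therefore has fewer than $\tau_j$ elements, and $\tau_k<\tau_j$. If $i_j<i_k$, the numeral of write $i_j$ would lie in the history of write $i_k$, which is too small. Thus $i_1\le i_2\le\cdots$. The inequalities are strict because consecutive reads have different letters, so the path is executable.

If there is no executable path to $x_f$, then $B$ has no $\pr{at}_{x_f}$ atom and no $\pr{clash}$ atom. In $B$, each argument of $\pr{fin}$ is finite. Each argument of $\pr{first}_a$, $\pr{each}_a$, $\pr{at}_x$ or $\pr{all}_x$ is finite outside the first arguments of its $\pr{wr}$ symbols, which recursion on these predicates never enters. Hence no proof inside $B$ has an infinite path within an inductive stratum. By induction on the strata, every comodel inside $B$ is contained in $M$.
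\end{proof}

\section{Soundness and completeness}\label{sec:correct}

We show that Checker wins the game exactly when linear coclauses exist, and then derive the theorems of Section~\ref{sec:problem}. A \emph{situation} of a finite-memory strategy is a position together with a memory state.

\begin{theorem}[Soundness]\label{thm:sound}
Let $M$ be admissible, and let Checker have a winning strategy with $m$ situations. Put $\lambda=m+2$ and $K=\lambda\bigl(\lambda(H+|S|)+1\bigr)$. Then $\coP^K$ selects $M$.
\end{theorem}

To cover Theorem~\ref{thm:labels}, we prove completeness for bounds that may depend on the node.

\begin{definition}
An \emph{isolating family} for a fixed point $M$ consists of open sets of atoms $B_v\supseteq M$, one for each node $v$, such that for every term $t$:
\begin{description}
\item[(F1)] if a located rule of $t$ has conclusion $(p,\eps)$ and all its premises $(q,w)$ satisfy $q(t|_w)\in B_{vw}$, then $p(t)\in B_v$;
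\item[(F2)] if a consistent set contains $(p,\eps)$ and all its members $(q,v)$ satisfy $q(t|_v)\in B_v$, then $p(t)\in M$.
\end{description}
\end{definition}

An open model that isolates $M$ gives a constant isolating family.

\begin{theorem}[Completeness]\label{thm:complete}
If $M$ is a fixed point with an isolating family, then $M$ is admissible and Checker wins the tuning game.
\end{theorem}

\paragraph{Proof technique}
Both directions pass through counterfeits. For soundness, we let Forger play a counterfeit against Checker's strategy. The numbers $\ell_i$ tell her when each request expires, whatever branch Checker chooses, and this lets her schedule her calls.

\begin{lemma}[Scheduling]\label{lem:schedule}
Under the hypotheses of Theorem~\ref{thm:sound}, no counterfeit $(t,R)$ satisfies $t|_v\in V^K_s$ for all $v$ and all $s\in R(v)$.
\end{lemma}

For completeness, we play Checker's part ourselves, and delete an entry once its term is close enough to a true one. The obstacle is that the game forces Checker to delete when the stack is full. The choice of $H$ removes it. Call Checker \emph{tame} if at each check he deletes only a top segment of the stack, possibly empty.

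\begin{lemma}[Stack bound]\label{lem:stack}
If Forger wins the game, she has a strategy that wins against every tame Checker and, against such a Checker, always keeps fewer than $H$ entries.
\end{lemma}

A \emph{cover} is a family of open sets $U_{v,s}\supseteq L(s)$ with the following property: if $s\to f(s_1,\dots,s_n)$ is a transition and $t_i\in U_{vi,s_i}$ for all $i$, then $f(t_1,\dots,t_n)\in U_{v,s}$.

\begin{lemma}[Forging]\label{lem:forge}
If Forger wins the game, then for every cover there is a counterfeit $(t,R)$ with $t|_v\in U_{v,s}$ for all $v$ and all $s\in R(v)$.
\end{lemma}

These lemmas are proved in Appendix~\ref{app}. The theorems follow from them as shown below.

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Every term is in some $L(s)\subseteq V^K_s$, so the bound contains $M$. As $M$ is a comodel, it is contained in $I=\Flex(P,\coP^K)$.

Suppose $p(t)\in I\setminus M$. Put $Z=\{(q,v)\mid q(t|_v)\in I\}$ and $R(v)=\{s\mid t|_v\in V_s^K\}$. The set $Z$ is consistent. By the description of the bound in Section~\ref{sec:game}, its members have finite derivations from the atoms asserted by $R$. So $(t,R)$ is a counterfeit, contrary to Lemma~\ref{lem:schedule}.
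\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Call a located atom $(q,v)$ of $t$ \emph{allowed} if $q(t|_v)\in B_v$. By (F2), and since $M$ is a comodel, $t\in M_p$ iff $(p,\eps)$ has a located proof made of allowed atoms. By K\"onig's lemma, this holds iff there is such a proof unfolded to height $n$ for every $n$. Each of these conditions is open, so $M_p$ is $G_\delta$.

Let $U_{v,s}$ be the set of terms $t$ that have the symbols prescribed by the type of $s$, and satisfy $q(t|_w)\in B_{vw}$ for each $(q,w)$ in that type. This set is open and contains $L(s)$.

We check that these sets form a cover. Let $s\to f(s_1,\dots,s_n)$ and $t=f(t_1,\dots,t_n)$ with $t_i\in U_{vi,s_i}$. Choose $t_i'\in L(s_i)$, so that $t'=f(t_1',\dots,t_n')\in L(s)$. The terms $t$ and $t'$ agree down to depth $d$, and the conditions with $w\neq\eps$ follow from those on the $t_i$. If $q(t')\in M$, some located rule of $t'$ derives $(q,\eps)$ from premises in the type of $t'$. This is also a rule of $t$. Hence (F1) gives $q(t)\in B_v$, by induction along the acyclic dependencies with $w_i=\eps$.

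If Forger won, Lemma~\ref{lem:forge} would give a counterfeit all of whose assumptions are allowed. By (F1), its whole set $Z$ would be allowed, contradicting (F2). By (A4), Checker wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have seen that (1) implies (2). By Theorem~\ref{thm:complete}, (2) implies that $M$ is admissible and Checker wins. By Theorem~\ref{thm:sound}, this implies (1). The algorithm tests admissibility, builds $\mathcal A$ and $\mathcal C$, computes $H$, and solves the game. If Checker wins, it computes $K$ from his strategy and returns $\coP^K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Hardness follows from Proposition~\ref{prop:lossy}, as $\HAck$ is closed under complement.

For the upper bound, note that the $G_\delta$ condition was used in Section~\ref{sec:game} and in Theorem~\ref{thm:sound} only to obtain weak MSO definitions. So for weak MSO input it suffices to test that $M$ is a fixed point and to solve the game. The test and the construction of the automata are primitive recursive. The number $H-1$ is the length of a sequence of words of linearly growing size in which no word embeds in a later one. By the length function theorem for Higman's lemma~\cite{SS11}, such lengths are bounded by $F_{\omega^\omega}$ of a primitive recursive function of the alphabet size. Computing $H$ and solving the game take time elementary in $H$ and in the size of the automata. This places the problem in $\HAck$~\cite{Sch16}.
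\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Labels do not affect located rules. So if an open model isolates $M$, its preimage under erasure is an open model isolating $\hat M$. Theorem~\ref{thm:main} then computes linear coclauses for $\hat M$.

Conversely, let some coclauses select $\hat M$, with bound $\hat B$. Then $\hat M$ is a fixed point, and so is $M$. Let $u_1,u_2,\dots$ list all nodes, each infinitely often. Put $\chi(w)=1$ if, for some $j\ge1$, either $|w|=4^j$, or $|w|=4^j+1$ and $u_j$ is a prefix of $w$. Otherwise put $\chi(w)=0$. Let $t^v$ be the term $t$ with each non-leaf node $w$ labelled by $\chi(vw)$.

Every $t^v$ is generic. Otherwise there are distinct nodes $x,y$ with $\chi(xz)=\chi(yz)$ for all $z$ along an infinite branch. If $|x|=|y|$, this fails when $|xz|=4^j+1$ and $u_j=x$. If $|x|<|y|$, it fails when $|yz|=4^j$ and $j$ is large.

Let $B_v$ consist of the atoms $q(t)$ over the predicates of $P$ with $q(t^v)\in\hat B$. It contains $M$, and it is open by Lemma~\ref{lem:open}(2). We have $t^v|_w=(t|_w)^{vw}$. So (F1) holds because $\hat B$ is a model of $\hat P$, and (F2) holds because $\hat B$ isolates $\hat M$. Theorems~\ref{thm:complete} and~\ref{thm:sound} now give linear coclauses selecting $M$.
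\end{proof}

\section{Related work and conclusion}\label{sec:related}

For structural programs and MSO specifications we have obtained:
\begin{itemize}
\item a characterization of the meanings that linear coclauses can select, namely those isolated by an open model;
\item an algorithm that returns such coclauses or reports that none exist, with matching complexity bounds for weak MSO specifications.
\end{itemize}
The synthesized programs can be run by the resolution procedure of~\cite{DAZ20}, which is sound and complete for the union of the finite comodels inside the bound. If $t$ is rational, the atoms of $M$ on subterms of $t$ form such a comodel. Hence the ground goal $p(t)$ has a successful resolution iff $p(t)\in M$.

Flexible coinduction originates in the coaxioms of Ancona, Dagnino and Zucca~\cite{ADZ17} and was developed further by Dagnino~\cite{Dag19}. These works give proof principles for checking a given choice of coaxioms. Our $G_\delta$ condition is a topological counterpart of Dagnino's approximation of infinite proofs by finite ones. To our knowledge, the existence of coclauses has not been studied as a decision problem.

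Co-logic programming~\cite{SBMG07} obtains intermediate fixed points by stratification, and~\cite{DAZ20} proposes coclauses as an alternative to it. The predicate $\pr{ev\_pos}$ shows that, with the clauses fixed, coclauses cannot always replace stratification. Theorem~\ref{thm:complexity} measures how hard it is to tell when linear ones can.

Our game builds on a line of work on regular languages of infinite trees. Approximating a B\"uchi automaton by counting accepting visits goes back to Rabin~\cite{Rab70}. Counting arguments and games played along a branch decide weak definability for B\"uchi languages~\cite{CKLV13,SW16}, membership in $G_\delta$~\cite{CMS17}, and several separation problems~\cite{CS21}. Reading a numerical bound off a finite-memory strategy is also the method of Boja\'nczyk~\cite{Boj15}. Proposing an infinite tree and letting the opponent cut it is the idea behind the topological games of~\cite{BCPS19}. In~\cite{CKLV13,SW16,CMS17,CS21} a positive answer comes with a finite automaton. Proposition~\ref{prop:nonregular} shows that here no regular witness need exist, which is why we use a stack of nested attempts and counters shared between branches. The pumping argument in that proposition resembles the one by which Carayol and L\"oding~\cite{CL07} exclude definable choice on the binary tree.

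The use of Higman's lemma to shorten a search is standard for well-structured transition systems~\cite{FS01}. In Lemma~\ref{lem:stack} the shortcuts must also preserve an infinitary winning condition. Encoding a faulty channel by ordered numerical stamps is familiar from metric temporal logic~\cite{OW05}. In our reduction neither the program nor the specification compares two stamps; the comparisons arise in the bound.

Two cases remain open. We do not decide the existence of non-linear coclauses for instances without labels, where equality tests can help. Nor do we cover programs that build new terms, use variables absent from the head, or work over infinite signatures. These include the larger examples of~\cite{DAZ20} as written there.

\appendix
\section{Proofs}\label{app}

\paragraph{Soundness}
We first note a property of Checker's winning strategy: \emph{in a play that follows it, neither the base nor any entry scores more than $m$ times}. Otherwise the same situation occurs just after two scores of the same element. It is on top at both moments, at the same height, so nothing at or below its height is deleted in between. Forger can repeat her moves from that stretch forever, and she wins.

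\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Suppose there is such a counterfeit $(t,R)$, and fix an accepting run of $\mathcal C$ that produces it. We construct a play against Checker's strategy in which Forger follows $t$ and this run. The \emph{time} is the depth of the current node.

When the play arrives at a node $v$, Forger creates a \emph{job} for each $s\in R(v)$, in a fixed order. The job consists of a partial run witnessing $t|_v\in V^K_s$, and of the times $|v|+\ell_0,\dots,|v|+\ell_K$, called its \emph{marks}. Jobs are ordered by age. Each state in the pool has one \emph{waiting} job, whose run supplies its transitions. If several jobs lead to the same pool state, she keeps the oldest and discards the others. A call moves the job to the stack, where it supplies the transitions of the new entry.

Write $J^i(y)$ for the $i$th mark of a job $J$ strictly after time $y$. A waiting job $J$ \emph{fits} at time $y$ if $J^\lambda(y)$ exists, and either there are no entries or
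\[
J^\lambda(y)<T^1(y),\qquad\text{where $T$ is the job on top.}
\]
After each check, Forger calls the oldest job that fits. If none fits, she makes a step. A job $J$ called at time $y$ has \emph{deadline} $e(J)=J^\lambda(y)$.

The next two claims hold for every initial part of this play. They show that no job is needed beyond its last mark, so Forger can always move.

\medskip\noindent\emph{Claim 1. After a check at time $y$, every job on the stack has deadline greater than $y$.}

Consider a first failure. It occurs at the first check at time $e(J)$, for some job $J$ called at a time $x$. Before then, each job $J'$ called at a time $y$ while $J$ is on the stack satisfies
\begin{equation}\label{eq:nested}
e(J')<J^1(y).
\end{equation}
This follows by induction on the calls. If $J$ was on top, it is the definition of fitting. Otherwise the top job $T$ was called after $J$, at a time $y'\le y$, and
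\[
e(J')<T^1(y)\le e(T)<J^1(y')\le J^1(y).
\]

Let $z$ be one of the $\lambda$ marks of $J$ in $(x,e(J)]$. By~\eqref{eq:nested}, every job called above $J$ before time $z$ has deadline less than $z$, and has already been deleted. So $J$ is on top after the first check at time $z$. Between two consecutive such checks its run meets an accepting state, and it scores at the second check at the latest. Thus $J$ scores at least $\lambda-1>m$ times, which is impossible.

\medskip\noindent\emph{Claim 2. A job $J$ with marks $z_0<\dots<z_K$ is no longer waiting when Forger makes her step at time $z_{K-\lambda}$.}

Call \emph{elders} the older jobs that are on the stack or waiting when $J$ is created. There are at most $H+|S|$ of them. For each elder that is called, before or after that moment, declare \emph{critical} the $\lambda$ marks following its call. There are at most $\lambda(H+|S|)$ critical times.

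Suppose that after a check at time $y$ the job $J$ is waiting, $J^\lambda(y)$ exists, and $J$ does not fit. Then there is a top job $T$, and $T^1(y)\le J^\lambda(y)$. We show by induction on rounds that there is a critical time $z$ with
\begin{equation}\label{eq:critical}
T^1(y)\le z\le J^\lambda(y).
\end{equation}
If $T$ is an elder, take $z=T^1(y)$, which is critical by Claim 1. Otherwise $T$ is younger than $J$. It was called in an earlier round, at a time $y'\le y$, when $J$ was waiting and therefore did not fit. Let $T'$ be the job on top just before that call. The induction hypothesis gives a critical $z$ with
\[
T^1(y)\le e(T)<(T')^1(y')\le z\le J^\lambda(y')\le J^\lambda(y).
\]

If Claim 2 fails, $J$ is waiting and does not fit at the steps made at times $z_0,z_\lambda,\dots,z_{K-\lambda}$. By~\eqref{eq:critical}, each of the intervals $(z_{i\lambda},z_{(i+1)\lambda}]$ contains a critical time. There are $K/\lambda=\lambda(H+|S|)+1$ of these disjoint intervals, a contradiction.

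\medskip
The play cannot end at a constant, because Checker wins it. So it is infinite. Along a thread, the job can only be replaced by an older one. An infinite thread would eventually keep a single job waiting forever, against Claim 2. By $(\dagger)$, the flag of the base is raised infinitely often.

Finally, suppose a job $J$ is called directly above the base. Until the base is on top after a check again, every job called has deadline at most $e(J)$, since its deadline is less than that of the job just below it. By Claim 1, the base is back on top by time $e(J)$. Hence the base is on top after infinitely many checks, and it scores infinitely often. This is a contradiction.
\end{proof}

\paragraph{Completeness}
We first bound the stack. Forger will simulate a second play, in which she skips ahead whenever she can reach a more deeply nested position that contains her current one.

\begin{proof}[Proof of Lemma~\ref{lem:stack}]
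Fix a finite-memory winning strategy $\rho$ for Forger. Consider the situations that are reachable under $\rho$ and occur just after a call. Write $x\nest y$ if a non-empty sequence of rounds following $\rho$ leads from $x$ to $y$, and during it no element that lay below the top of $x$, including the base, is on top after a check.

The relation $\nest$ is transitive, because all elements surviving from $x$ lie below the new top of $y$. It is irreflexive. Otherwise, repeating a sequence from $x$ to $x$ would give a play following $\rho$ in which each element is on top only finitely often, and Forger would lose. So $\nest$ is a strict partial order on a finite set.

\emph{The strategy.} Alongside the \emph{real} play, Forger maintains a \emph{virtual} play that follows $\rho$. At the start of each real round the two have the same control and the same flag on the base. She also maintains an embedding of the real entries into the virtual ones, preserving order, states and flags.

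After each real check, she lets the virtual Checker delete all entries except the images of the surviving real ones. The two positions are then equal. She plays the move given by $\rho$ in both plays, and copies the real Checker's choice of child. We call this a \emph{copied round}.

If the move is a call, let $p$ be the resulting position and $x$ the virtual situation. Consider the situations $y$ such that $y=x$ or $x\nest y$, and $p\sqsubseteq$ the position of $y$. She chooses one that is $\nest$-maximal among these, and extends the virtual play to $y$ by a sequence witnessing $x\nest y$, or by the empty sequence if $y=x$. We call this extension a \emph{jump}. The subword relation gives the new embedding, which sends top to top.

A jump replaces the image of a real entry by the same entry or a younger one. Indeed, just before the jump, the real entry at height $k$ has its image at height $k$. The virtual entries older than this image remain at heights below $k$, while the new image has height at least $k$.

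\emph{The bound.} As long as the real stack has fewer than $H$ entries, the virtual checks are legal. Suppose a call brings it to $H$ entries, and perform the corresponding jump. Since Checker is tame, real entries never change height. Let $p_i$ be the real position just after the call of the present entry at height $i$, and $y_i$ the situation chosen then. We have $|p_i|=i+1$, so $p_i\sqsubseteq p_j$ for some $i<j$.

Let $E$ be the top entry of $y_i$. Between $y_i$ and $y_j$, the real entry at height $i$ survives, and its image is $E$ or younger. After a copied check in this period, the virtual top is the image of a real entry at height at least $i$. After a check inside a jump, it is the entry just called or a younger one. In both cases it is $E$ or younger, so $y_i\nest y_j$. But $p_i\sqsubseteq p_j\sqsubseteq$ the position of $y_j$, which contradicts the maximality of $y_i$.

\emph{The outcome.} Forger always has a move, so she wins every finite real play. If the real play is infinite, so is the virtual one, and some virtual element $E$ scores infinitely often. It lies below the top at the start of all but finitely many jumps, and cannot score during those. So it scores in infinitely many copied rounds.

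The height of $E$ is eventually a constant $k$. From then on the real stack has at least $k$ entries after every check, as it equals the virtual one. Since Checker is tame, the real element at height $k$ is never deleted again. It scores whenever $E$ scores in a copied round, so Forger wins.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forge}]
Fix the strategy of Lemma~\ref{lem:stack}. A \emph{development} of a finite play is a tree of continuations in which Forger follows this strategy, one tame deletion is fixed at each check, and all children are explored at each step. It assigns symbols to some nodes. We call it \emph{good} if the following holds for each call of a state $s$ at a node $v$ that it contains or starts from: every term with the assigned symbols has its subterm at $v$ in $U_{v,s}$.

\medskip\noindent\emph{Claim. Suppose a finite play of this strategy against a tame Checker ends with a call creating an entry $E$ at height $k$. Then it has a finite good development in which each branch either ends at a constant, or stops at a check that deletes exactly $E$ and the entries above it. No entry at height at most $k$ is deleted earlier.}

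We use downward induction on $k<H$. Let the call be of $s$ at $v$. First build a possibly infinite development as follows. Checker deletes nothing, except that after each call at height $k+1$ we insert the finite development given by the induction hypothesis, and resume the game from its leaves. If $k=H-1$ there are no such calls. This development determines a term $t^*$ below $v$, and the states of $E$ form a run from $s$ on $t^*$.

On an infinite branch, every entry younger than $E$ is eventually deleted, and the elements below $E$ are never on top. Forger wins, so $E$ scores infinitely often. Hence the run is accepting, and $t^*\in L(s)\subseteq U_{v,s}$. Choose $n$ such that every term agreeing with $t^*$ down to depth $n$ is in $U_{v,s}$.

Stop each branch at the first check, more than $n$ levels below $v$, after which $E$ would be on top, and delete $E$ too at that check. Each infinite branch has such a check, so the result is finite by K\"onig's lemma. No inserted development is cut short, since $E$ is not on top inside it before its last check. So the inner calls remain good, and the call of $E$ is good by the choice of $n$. This proves the claim.

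\medskip
Now develop the game from its start. Checker deletes nothing, except that after each call at height $1$ we insert the development given by the claim. We obtain a term $t$ and a run of $\mathcal C$ on it from an initial state. On each infinite branch every entry is deleted, so the base scores infinitely often. By $(\dagger)$, the run of $\mathcal C$ is accepting and there is no infinite thread. The run therefore gives a counterfeit $(t,R)$.

Take $s\in R(v)$, and follow its successors through the pools on all branches until they are called. They form a partial run of $\mathcal A$, which is finite by K\"onig's lemma. Each of its leaves is a transition on a constant, or a call of a state $s'$ at a node $v'$. In the second case $t|_{v'}\in U_{v',s'}$, because the development is good. The defining property of a cover, applied from the leaves upwards, gives $t|_v\in U_{v,s}$.
\end{proof}

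\end{document}
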